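# One Waterfilling Suffices: A Short Proof of the Optimal Distance Bounds in the Compressed Domain

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sequence is often stored as its largest coefficients in an orthonormal basis, together with the energy of the rest. Vlachos, Freris and Kyrillidis determined the tightest bounds on the Euclidean distance between two sequences stored in this way. Their proof uses a convex re-parametrization, strong duality, a perturbation analysis and a nonlinear fixed-point problem.

We give an elementary proof. Whenever the two sequences interact on the positions that both have discarded, one of them can be filled in directly, and the other follows from a single waterfilling. One completed square then proves optimality and identifies all optimal solutions. The original structure theorem, the fixed-point theorem and the correctness of double-waterfilling follow, together with a closed formula for the bounds.

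## 1 Introduction

Large collections of sequences are commonly searched in compressed form. Keeping the highest-energy coefficients of each object minimizes its reconstruction error, but different objects then retain different positions. Any distance-based task must therefore answer the question: *how close, and how far apart, can two objects be, given only what was stored?*

Vlachos, Freris and Kyrillidis [1] answer it with their *double-waterfilling* algorithm. Their main theorem [1, Theorem 1] describes the optimal solutions of the underlying problem. A companion result [1, Theorem 2] determines how the discarded energy is divided. We reprove both from first principles. The **contributions** are as follows:

- We show that the two waterfillings need not be solved simultaneously. Comparing two numbers tells us which sequence is saturated.
- We prove optimality by one inequality, which covers the coupled and uncoupled cases together. Its equality case lists every optimal solution.
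- We deduce both theorems of [1] and give an explicit formula for the bounds.

The only tool beyond algebra is the intermediate value theorem. The core argument consists of Lemma 1 and Appendix A.1.

## 2 Related Work

Vlachos, Kozat and Yu [3] used waterfilling to bound the distance between a compressed and an uncompressed sequence. Two compressed sequences were treated by Freris, Vlachos and Kozat [2], and then in the extended paper [1]. We take the formulation, the notation and the reduction of Section 5 from [1].

The proof in [1] is the simplest earlier one that we know. It squares the variables, verifies convexity through a Hessian, and uses Slater's condition to obtain the Karush–Kuhn–Tucker (KKT) system. The new objective is not differentiable at zero, so one case needs a separate perturbation argument. The other case leads to two coupled nonlinear equations, which are solved by bracketing the root of a quotient. None of these steps is needed here.

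Two of our ingredients are standard. Certifying a global optimum by completing a square is the classical Lagrangian sufficiency argument for quadratic programs [4, 5]; the discriminant test in the perturbation argument of [1] is a local counterpart of it. Finding a single water level by scanning sorted entries is also well known [6, Appendix C], [7]. The new point is that the solution and its certificate can be written down in advance. No cited result is used in the proofs.

## 3 Notation

Let $\mathbf X,\mathbf Q\in\mathbb C^N$ be the coefficients of two sequences in an orthonormal basis. Real coefficients are treated identically. For $\mathbf X$, we store the entries on a nonempty set $p_x^+$ of positions of largest magnitude. Its complement is $p_x^-$, and

$$A:=\min_{l\in p_x^+}|X_l|,\qquad e_x:=\sum_{l\in p_x^-}|X_l|^2 .$$

Define $p_q^\pm$, $B$ and $e_q$ likewise for $\mathbf Q$. The energies $e_x,e_q$ are also stored. The positions fall into four classes:

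$$P_0=p_x^+\cap p_q^+,\quad P_1=p_x^-\cap p_q^+,\quad P_2=p_x^+\cap p_q^-,\quad P_3=p_x^-\cap p_q^- .$$

Put $P=P_1\cup P_2\cup P_3$, and let $\mathbf a,\mathbf b\in\mathbb R^P$ have entries $a_l=|X_l|$ and $b_l=|Q_l|$. Thus $\mathbf a$ is known on $P_2$ and $\mathbf b$ is known on $P_1$. Because the largest coefficients were kept,

$$b_l\ge B\ \ (l\in P_1),\qquad a_l\ge A\ \ (l\in P_2), \tag{1}$$

$$e_x\le |p_x^-|A^2,\qquad e_q\le |p_q^-|B^2. \tag{2}$$

## 4 Motivation

We seek the minimum $LB$ and the maximum $UB$ of $\|\mathbf X-\mathbf Q\|$ over all choices of the discarded coefficients that respect the caps $A,B$ and have energies $e_x,e_q$.

To see the idea, take $A=B=1$. The set $P_1$ can hold $|P_1|$ units of the energy $e_x$, so call $e_x-|P_1|$ the *overflow* of $\mathbf X$. The overflow of $\mathbf Q$ is $e_q-|P_2|$. If neither is positive, we will leave $P_3$ empty. Otherwise, the sequence with the larger overflow will place exactly that amount in $P_3$. Its magnitudes can then be treated as known, and only one unknown vector remains.

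## 5 An Equivalent Real-Valued Problem

Expanding the squared distance gives

$$\|\mathbf X-\mathbf Q\|^2=\hat D-2\sum_{l\in P}\Re\{\overline{X_l}Q_l\},\qquad 
\hat D:=\|\mathbf X\|^2+\|\mathbf Q\|^2-2\sum_{l\in P_0}\Re\{\overline{X_l}Q_l\}.$$

The stored data determine $\hat D$. The sum over $P$ lies between $-\langle\mathbf a,\mathbf b\rangle$ and $\langle\mathbf a,\mathbf b\rangle$. Both ends are attained, since each position of $P$ has at least one free phase. We therefore consider

$$\begin{aligned}
V:=\max\ &\langle\mathbf a,\mathbf b\rangle\\
\text{s.t. }\ &0\le a_l\le A\ \ (l\in p_x^-),\qquad \sum_{l\in p_x^-}a_l^2\le e_x,\\
&0\le b_l\le B\ \ (l\in p_q^-),\qquad \sum_{l\in p_q^-}b_l^2\le e_q,
\end{aligned}\tag{3}$$

with the known entries held fixed. Call a feasible vector *full* if its energy constraint is an equality. We will exhibit a maximizer with both vectors full, and hence

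$$LB=\sqrt{\hat D-2V},\qquad UB=\sqrt{\hat D+2V}. \tag{4}$$

Problem (3) is that of [1], with $v_{\rm opt}=-V$. (The expansion in [1] is printed with a factor 4 and without the conjugate. This does not affect (3).)

## 6 Exact Solutions

We first recall waterfilling and bound the loss caused by departing from it. We then solve (3) and read off the properties of its solutions.

### 6.1 Waterfilling

On an index set $S$, we write $\mathbf a=\operatorname{waterfill}(\mathbf b,e,A)$, with *level* $\lambda>0$, if

$$a_l=\min(b_l/\lambda,\,A)\quad(l\in S),\qquad \sum_{l\in S}a_l^2=e .$$

Every entry is nonincreasing in $\lambda$, so at most one vector on $S$ has this form. It is the output of the iterative procedure in [1]: freezing an entry that exceeds $A$ lowers $\lambda$, so the frozen entries continue to satisfy $b_l/\lambda>A$.

**Lemma 1 (Loss from leaving a waterfilling).** *Let $(\mathbf a,\mathbf b)$ be feasible, with $\mathbf a=\operatorname{waterfill}(\mathbf b,e_x,A)$ on $p_x^-$ at level $\lambda$. If $\mathbf a+\mathbf u$ is feasible, then*

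$$2\langle\mathbf u,\mathbf b\rangle\le-\lambda\|\mathbf u\|^2,$$

*and equality requires $\mathbf a+\mathbf u$ to be full. The same holds with the two sequences exchanged.*

*Proof.* On $P_2$ we have $u_l=0$. On $p_x^-$, either $b_l=\lambda a_l$, or else $b_l>\lambda a_l$ and $a_l=A$, which forces $u_l\le0$. Thus $u_lb_l\le\lambda u_la_l$ for every $l$. Since $\mathbf a$ is full,

$$2\langle\mathbf u,\mathbf b\rangle\le2\lambda\langle\mathbf u,\mathbf a\rangle
=\lambda\big(\|\mathbf a+\mathbf u\|^2-\|\mathbf a\|^2\big)-\lambda\|\mathbf u\|^2\le-\lambda\|\mathbf u\|^2 .$$

The last step is strict unless $\mathbf a+\mathbf u$ is full. ∎

### 6.2 Two compressed sequences

Assume $e_x,e_q>0$, so that $A,B>0$. Zero energies are handled in Remark 2. Divide $\mathbf a$ by $A$ and $\mathbf b$ by $B$, and exchange the sequences if necessary, so that

$$A=B=1,\qquad e_x-|P_1|\le e_q-|P_2| . \tag{5}$$

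The scaling divides $e_x$, $e_q$ and $V$ by $A^2$, $B^2$ and $AB$, respectively.

Put $r:=\max(e_q-|P_2|,\,0)$. Choose $\lambda\ge1$ with

$$\sum_{l\in P_1}\min(b_l^2/\lambda^2,\,1)+r/\lambda^2=e_x . \tag{6}$$

If $r>0$, set $\mu:=1/\lambda$. If $r=0$, choose $\mu\ge1$ with

$$\sum_{l\in P_2}\min(a_l^2/\mu^2,\,1)=e_q . \tag{7}$$

These choices are possible. Both left sides are continuous and tend to $0$ at infinity. By (1), their values at $1$ are $|P_1|+r\ge e_x$ and, when $r=0$, $|P_2|\ge e_q$. In either case, $\lambda\mu\ge1$.

**Theorem 1 (All optimal solutions).** *Under (5), the optimal solutions of (3) are exactly the pairs obtained as follows:*

1. *On $P_2$, set $b_l=\min(a_l/\mu,1)$. If $r>0$, this is simply $b_l=1$.*
2. *On $P_3$, choose any $b_l\in[0,1]$ with $\sum_{l\in P_3}b_l^2=r$.*
3. *On $P_1\cup P_3$, set $a_l=\min(b_l/\lambda,1)$.*

*Such pairs exist. In each of them, $\mathbf a$ and $\mathbf b$ are full and are waterfillings of one another, at levels $\lambda$ and $\mu$ respectively.*

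*Proof.* Given in Appendix A.1.

The main theorem of [1] is a direct consequence. We state it in the original units.

**Theorem 2 (Structure of optimal solutions; [1, Theorem 1]).** *Let $e_x,e_q>0$ and let $(\mathbf a,\mathbf b)$ be any optimal solution of (3). Put $e_x'=e_x-\sum_{P_1}a_l^2$ and $e_q'=e_q-\sum_{P_2}b_l^2$.*

1. *We have $\mathbf a=\operatorname{waterfill}(\mathbf b,e_x,A)$ on $p_x^-$ and $\mathbf b=\operatorname{waterfill}(\mathbf a,e_q,B)$ on $p_q^-$. Hence $a_l>0$ if and only if $b_l>0$. The orderings agree: $b_i\le b_j$ implies $a_i\le a_j$ on $p_x^-$, and $a_i\le a_j$ implies $b_i\le b_j$ on $p_q^-$. For $j\in P_3$, we have $a_i\ge a_j$ for all $i\in P_1$ and $b_i\ge b_j$ for all $i\in P_2$.*

2. *Suppose $e_x'e_q'>0$. Replacing the entries on $P_3$ by $a_l=\sqrt{e_x'/|P_3|}$ and $b_l=\sqrt{e_q'/|P_3|}$ gives an optimal solution. The levels can be taken to be $\lambda=\sqrt{e_q'/e_x'}$ and $\mu=1/\lambda$. The cap multipliers $\alpha_l:=b_l/a_l-\lambda$ and $\beta_l:=a_l/b_l-\mu$ then vanish on $P_3$, and*

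$$\sum_{l\in P_1}\min\Big(b_l^2\frac{e_x'}{e_q'},A^2\Big)=e_x-e_x',\qquad
\sum_{l\in P_2}\min\Big(a_l^2\frac{e_q'}{e_x'},B^2\Big)=e_q-e_q'. \tag{8}$$

   *There are infinitely many optimal solutions, unless $|P_3|=1$ or one of the inequalities (2) is an equality. In those cases the solution is unique.*

3. *Either $e_x'=e_q'=0$, or both are positive.*

4. *If $e_x\le|P_1|A^2$ and $e_q\le|P_2|B^2$, the optimal solution is unique. It waterfills $e_x$ on $P_1$ and $e_q$ on $P_2$, and is zero on $P_3$.*

*Proof.* Given in Appendix A.2.

Outside the case of part 4, the system (8) has exactly one positive solution. This is Theorem 2 of [1], and we prove it in Appendix A.3.

**Remark 1 (Boundary cases).** Theorem 2 makes three necessary qualifications that are not written in the statement in [1].

- The energies must be positive. If $\mathbf X=(2,1)$ and $\mathbf Q=(2,0)$ each keep their first entry, then $e_x'=1$ and $e_q'=0$, so part 3 fails.
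- Non-uniqueness in part 2 has exactly the exceptions listed.
- Agreement of orderings means monotonicity within $p_x^-$ and within $p_q^-$, as in the proof in [1]. It can fail between $P_1$ and $P_2$; see Section 8.

**Remark 2 (Zero energies).** Suppose that, say, $e_q=0$, so that $\mathbf b$ is known. If also $e_x=0$, then $V=0$. Otherwise let $S=\{l\in P_1:b_l>0\}$. If $e_x<|S|A^2$, a waterfilling on $p_x^-$ exists by continuity, and it is optimal by Lemma 1. If $e_x\ge|S|A^2$, setting $a_l=A$ on $S$ maximizes every term of the objective, and the remaining energy fits elsewhere by (2). Thus (4) holds for all inputs.

**Remark 3 (Infinite sequences).** Lemma 1 and Theorem 1 hold, with the same proofs, for square-summable sequences with finitely many stored coefficients. Finiteness of $P_3$ is never used in them.

## 7 Algorithm for the Optimal Bounds

### 7.1 Double-waterfilling revisited

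If neither overflow is positive, the algorithm of [1] returns the pair in Theorem 2(4). Otherwise it finds the positive solution $(e_x',e_q')$ of (8). It then waterfills $e_x-e_x'$ on $P_1$ and $e_q-e_q'$ on $P_2$, and spreads the rest evenly over $P_3$. The solution of (8) and the two waterfillings are unique, so the output is the pair in Theorem 2(2). The algorithm is therefore optimal.

### 7.2 A closed formula

Let $c_1\ge\dots\ge c_m\ge1$, $\rho\ge0$ and $0<e\le m+\rho$. With $\gamma=1/\lambda^2$ or $\gamma=1/\mu^2$, both (6) and (7) take the form

$$\sum_{j=1}^m\min(\gamma c_j^2,1)+\gamma\rho=e .$$

The left side equals $\min_{0\le k\le m}(k+\gamma S_k)$, where $S_k:=\rho+\sum_{j>k}c_j^2$. It therefore first reaches $e$ at

$$\gamma=\max_{k:\,S_k>0}\frac{e-k}{S_k}.$$

An index with $S_k=0$ imposes no condition, since then $k=m\ge e$. Also $0<\gamma\le1$, because $e>0$ and $S_k\ge\rho+m-k\ge e-k$. With this $\gamma$, define

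$$W(\mathbf c,\rho,e):=\sum_{j=1}^m c_j\min(c_j\sqrt\gamma,1)+\rho\sqrt\gamma .$$

Theorem 1 gives the following procedure for $e_x,e_q>0$.

> **Overflow algorithm**
>
> 1. Normalize as in (5), and set $r=\max(e_q-|P_2|,0)$.
> 2. Set $V_1=W(\{b_l\}_{P_1},r,e_x)$.
> 3. If $r>0$, set $V_2=\sum_{P_2}a_l$. Otherwise set $V_2=W(\{a_l\}_{P_2},0,e_q)$.
> 4. Return (4) with $V=AB\,(V_1+V_2)$, using the original $A$, $B$ and $\hat D$.

Given sorted magnitudes, computing $V$ takes $O(1+|P_1|+|P_2|)$ operations.

## 8 An Example

Let $N=8$. Suppose $\mathbf Q$ stores $(Q_1,Q_2)=(3,1)$ with $e_q=5$, and $\mathbf X$ stores $(X_3,X_4)=(2,1)$ with $e_x=2$. Then $A=B=1$, $r=3$ and $\gamma=\max(\frac2{13},\frac14,0)=\frac14$. One optimal pair is

$$\mathbf a=(1,\tfrac12,\,2,1,\,\tfrac12,\tfrac12,\tfrac12,0),\qquad \mathbf b=(3,1,\,1,1,\,1,1,1,0).$$

Thus $V=8$ and $\hat D=22$, giving $LB=\sqrt6$ and $UB=\sqrt{38}$. Saturating both $P_1$ and $P_2$ would give an inner product of only $7$. Note also that $a_1<a_3$ while $b_1>b_3$, as mentioned in Remark 1.

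## 9 Conclusion

When there is overflow, the sequence with the larger one is saturated wherever only the other sequence is known. This removes the coupling from double-waterfilling. The two water levels always satisfy $\lambda\mu\ge1$, so a single square certifies the optimum and determines all the solutions.

## References

1. M. Vlachos, N. M. Freris and A. Kyrillidis, "Compressive mining: fast and optimal data mining in the compressed domain," arXiv:1405.5873, 2014.
2. N. M. Freris, M. Vlachos and S. S. Kozat, "Optimal distance estimation between compressed data series," *Proc. SIAM Int. Conf. on Data Mining*, 2012.
3. M. Vlachos, S. S. Kozat and P. S. Yu, "Optimal distance bounds on time-series data," *Proc. SIAM Int. Conf. on Data Mining*, 2009.
4. J. J. Moré and D. C. Sorensen, "Computing a trust region step," *SIAM J. Sci. Stat. Comput.*, vol. 4, pp. 553–572, 1983.
5. S. Kim and M. Kojima, "Equivalent sufficient conditions for global optimality of quadratically constrained quadratic program," Optimization Online, 2023.
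6. Y. T. Lee and A. Sidford, "Path finding I: solving linear programs with $\tilde O(\sqrt{\mathrm{rank}})$ linear system solves," arXiv:1312.6677, 2013.
7. A. M. McDonald, M. Pontil and D. Stamos, "New perspectives on $k$-support and cluster norms," arXiv:1403.1481, 2014.

## Appendix

### A.1 Proof of Theorem 1

By (2), $r\le|P_3|$, so step 2 can be carried out. Let $(\mathbf a,\mathbf b)$ be any pair given by steps 1–3.

*Each vector waterfills the other.* Since $\lambda\ge1$, we have $a_l=b_l/\lambda$ on $P_3$. Hence $\mathbf a$ is full by (6), and step 3 says that it is a waterfilling at level $\lambda$.

For $\mathbf b$, we must check that it is full and that $b_l=\min(a_l/\mu,1)$ on $P_3$.

- If $r=0$, both vectors vanish on $P_3$, and $\mathbf b$ is full by (7).
- If $r>0$, then $a_l/\mu=\lambda a_l$. On $P_3$ this equals $b_l$. On $P_2$ it is at least $1$ by (1), so $b_l=1$ there. The energy on $p_q^-$ is thus $|P_2|+r=e_q$.

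*The pair is optimal.* Let $(\mathbf a+\mathbf u,\mathbf b+\mathbf v)$ be feasible. Apply Lemma 1 to each vector, and then use $\mu\ge1/\lambda$:

$$\begin{aligned}
2\langle\mathbf a+\mathbf u,\mathbf b+\mathbf v\rangle-2\langle\mathbf a,\mathbf b\rangle
&=2\langle\mathbf u,\mathbf b\rangle+2\langle\mathbf a,\mathbf v\rangle+2\langle\mathbf u,\mathbf v\rangle\\
&\le-\lambda\|\mathbf u\|^2-\mu\|\mathbf v\|^2+2\langle\mathbf u,\mathbf v\rangle\\
&\le-\frac1\lambda\|\lambda\mathbf u-\mathbf v\|^2\ \le\ 0 .
\end{aligned}$$

*There are no other optimal pairs.* Equality forces $\mathbf v=\lambda\mathbf u$ and, by Lemma 1, forces $\mathbf b+\mathbf v$ to be full. Since $\mathbf v=0$ on $P_1$ and $\mathbf u=0$ on $P_2$, both vanish on $P_1\cup P_2$. On $P_3$, therefore, $\mathbf b+\mathbf v$ has energy $r$ and $\mathbf a+\mathbf u=(\mathbf b+\mathbf v)/\lambda$. So this pair also arises from steps 1–3. ∎

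### A.2 Proof of Theorem 2

The statement is symmetric in the two sequences. It is also invariant under the scaling in (5), which multiplies $\lambda,\alpha_l$ by $A/B$ and $\mu,\beta_l$ by $B/A$. We may thus assume (5). Theorem 1 gives

$$e_q'=r,\qquad e_x'=r/\lambda^2. \tag{A-1}$$

For part 1, the waterfilling identities are in Theorem 1. The maps $t\mapsto\min(t/\lambda,1)$ and $t\mapsto\min(t/\mu,1)$ are nondecreasing and vanish only at $0$. This gives the claims on positivity and ordering. For $i\in P_1$ and $j\in P_3$ we have $b_i\ge1\ge b_j$, so $a_i\ge a_j$. The claim for $P_2$ follows in the same way.

In part 2 we have $r>0$, so $\mu=1/\lambda$, and (A-1) gives $\lambda=\sqrt{e_q'/e_x'}$. The constant choice in step 2 is the stated solution. The multipliers vanish on $P_3$ because $b_l=\lambda a_l$ there. Squaring the waterfilling identities and summing over $P_1$ and $P_2$ gives (8).

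Step 2 allows only one choice if $|P_3|=1$ or $r=|P_3|$, and the latter means equality in one of the inequalities (2). Otherwise the constant choice has at least two entries, all in $(0,1)$. Any small amount of energy can then be moved between two of them.

Part 3 is immediate from (A-1). Part 4 is the case $r=0$ of Theorem 1. ∎

### A.3 Division of the energy

For $\gamma>0$, define

$$E_x(\gamma)=e_x-\sum_{l\in P_1}\min(b_l^2\gamma,A^2),\qquad E_q(\gamma)=e_q-\sum_{l\in P_2}\min(a_l^2/\gamma,B^2).$$

The positive solutions of (8) are the positive fixed points of $T(s,t):=\big(E_x(s/t),E_q(s/t)\big)$.

**Theorem 3 (Unique energy allocation; [1, Theorem 2]).** *Let $e_x,e_q>0$, and suppose that $e_x>|P_1|A^2$ or $e_q>|P_2|B^2$. Then $E_x(\gamma)=\gamma E_q(\gamma)$ has exactly one root $\bar\gamma>0$. The pair $(E_x(\bar\gamma),E_q(\bar\gamma))$ is positive, equals $(e_x',e_q')$, and is the only positive fixed point of $T$. In particular,*

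$$\inf\{\gamma:E_q(\gamma)\ge0\}\le\bar\gamma\le\sup\{\gamma:E_x(\gamma)\ge0\}.$$

*Proof.* Scaling multiplies $\gamma$ by a constant, and exchanging the sequences inverts it. So we may assume (5), and then $r>0$. We use (1) on each side of $\gamma=1$.

For $\gamma>1$ there is no root, because

$$E_x(\gamma)=e_x-|P_1|\le r<\gamma r\le\gamma E_q(\gamma).$$

For $\gamma\le1$ we have $E_q(\gamma)=r$, and the equation becomes $\sum_{P_1}\min(b_l^2\gamma,1)+r\gamma=e_x$. Its left side is strictly increasing, so by (6) its only root is $\bar\gamma=1/\lambda^2$. At this root, $(E_x,E_q)=(r/\lambda^2,r)$, which is $(e_x',e_q')$ by (A-1).

Finally, a positive pair is fixed by $T$ exactly when it equals $(E_x(\gamma),E_q(\gamma))$ for a root $\gamma$. ∎
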